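\documentclass[a4paper,UKenglish]{llncs}

\usepackage{amsmath,amssymb}
\usepackage{stmaryrd}

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Lang}{\mathcal{L}}
\newcommand{\FP}{\F_{\circ}}
\newcommand{\OP}{\mathit{OP}}
\newcommand{\comp}{\mathcal{C}_{\R}}
\newcommand{\var}{\mathit{Var}}
\newcommand{\eval}{\mathit{eval}}
\newcommand{\Norm}{\mathit{Norm}}
\newcommand{\Match}{\mathit{Match}}
\newcommand{\val}[1]{\llbracket #1\rrbracket}
\newcommand{\ap}[1]{\A^{#1}_{\R,E}}
\newcommand{\sq}{\sqsubseteq}

\title{A Short Correctness Proof for Left-Linear\\
Completion of Lattice Tree Automata}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle
\sloppy

\begin{abstract}
{\it Tree Regular Model Checking} proves a system safe by building a
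tree automaton that accepts all of its reachable states. Genet, Le
Gall, Legay and Murat brought built-in data into this method with
Lattice Tree Automata (LTA). Their main theorem concerns left-linear
conditional rewriting systems, with a sound abstract domain and a sound
constraint solver: if completion terminates, its result accepts every
reachable term.

In this paper, we give a short proof of that theorem, after correcting
three slips in the definitions. One structural induction shows that, in
an evaluated LTA, every term of the language has a run of its own, and
every data value reaching a state lies below a label of that state. A
rewriting step is then simulated by one chain of reductions. The proof
needs no analysis of the fixpoint automaton and no hypothesis on the
approximation equations.
\end{abstract}

\section{Introduction}

When the states of a system are terms and its behavior is a rewriting
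system $\R$, safety is a question about the set $\R^*(\Lang(\A))$ of
terms reachable from the language of an automaton $\A$. Completion
over-approximates this set by adding transitions to $\A$ and merging
states until nothing changes. In \cite{GLLM12}, Genet, Le Gall, Legay
and Murat extended completion to terms containing built-in values and
operations. Their automata read elements of a lattice, such as
intervals, at the leaves. A solver handles the conditions of the rules,
and an evaluation step propagates lattice elements through the
operations. Their main result \cite[Theorem~4]{GLLM12} is that, for a
left-linear $\R$ and linear equations $E$, a fixpoint $\ap{*}$ reached
by completion satisfies $\Lang(\ap{*})\supseteq\R^*(\Lang(\A))$.

The difficulty is that a term belongs to the language of an LTA as soon
as some \emph{larger} term has a run, and the two terms may have
different shapes. The proof in \cite{GLLM12} follows a derivation
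inside the fixpoint automaton. It keeps track of renamed states, and
carries both terms through the decomposition of a run. It also uses a
closure property of the fixpoint that can fail for conditional rules
(Section~\ref{sec:example}).

We remove the larger term at the outset. Lemma~\ref{lem:down} says that
runs of an evaluated automaton pass to smaller terms, and that data can
be read directly from labels. This one fact gives a run on the term to
be rewritten, provides the input of the solver, and justifies the
redundancy test of the algorithm. It follows that one completion step
covers one rewriting step (Lemma~\ref{lem:step}), and the theorem is
then a matter of inclusions between languages. All that we use about
the fixpoint is that two consecutive languages are equal, and $E$ need
not be linear.

The whole proof is in Section~\ref{sec:correct} and uses no result of
\cite{GLLM12}. The material before it recalls the definitions. Three of
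them have slips as printed in \cite{GLLM12}, and
Remarks~\ref{rem:lta} and~\ref{rem:solve} say how we read them.

\paragraph{\bf Related Work}
Completion of ordinary tree automata is developed in
\cite{Genet98,FGV04}, and its equational form in \cite{GR10}. Two
ingredients of our proof come from that setting: cutting a run along a
linear left-hand side, and the invariant that a completion step covers
a rewriting step (see \cite{BCHK08} and \cite[Section~4]{Genet14}; the
latter also allows non-linear equations). Concise criteria for closure
under rewriting are given by state-compatible automata \cite{FT17} and
quasi-models \cite{EZ14}, but they do not treat conditions or built-in
operations. LTA build on lattice automata for words \cite{LJ07} and on
rewriting with concrete operations \cite{KC89}. The idea that
completion must be combined with evaluation is due to \cite{GLLM12},
and the last case of Lemma~\ref{lem:down} is the usual soundness
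argument of abstract interpretation \cite{CC77}. LTA completion is
presented again in \cite{GLLM13,Murat14}. We have not examined the full
texts of these two works, and our comparison is with the proof in
\cite{GLLM12}.

\section{Backgrounds}

\paragraph{Terms.}
We write $\var(t)$ for the set of variables of $t$, $t\sigma$ for its
instance under a substitution $\sigma$, and $C[t]$ for the result of
placing $t$ in a context $C$ with one hole. A term is \emph{linear} if
no variable occurs in it twice. \emph{States} are constants outside the
alphabet. A \emph{configuration} is a variable-free term that may
contain states, and a \emph{ground term} is a configuration without
states.

\paragraph{Lattices and abstract operations.}
Fix a concrete domain $\D$ with a set $\OP$ of operations, a lattice
$(\Lambda,\sq)$ and a map $\alpha:\D\to\Lambda$. Each $f\in\OP$ has a
monotone counterpart $f^\#$ on $\Lambda$ which is sound:
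\begin{equation}\label{eq:sound}
\alpha(f(d_1,\dots,d_n))\sq f^\#(\alpha(d_1),\dots,\alpha(d_n)).
\end{equation}
In \cite{GLLM12}, $\Lambda$ is atomic and $f^\#$ is the best
approximation of $f$ under a Galois connection, hence monotone and
sound. We need only these last two properties.

\section{Lattice Tree Automata}

\subsection{Interpreted Symbols and Evaluation}

The alphabet $\F$ consists of a set $\FP$ of \emph{passive} symbols,
the constants of $\D$ and $\Lambda$, and the \emph{operations}
$\OP\cup\{\sqcup,\sqcap\}$. In terms, one symbol stands for both $f$
and $f^\#$, and $\sqcup,\sqcap$ are their own counterparts. A ground
term is \emph{interpreted} if it has no passive symbol. Its abstract
value, written $\eval^\#$ in \cite{GLLM12}, is given by
\[
\val{d}=\alpha(d),\qquad \val{\lambda}=\lambda,\qquad
\val{f(u_1,\dots,u_n)}=f^\#(\val{u_1},\dots,\val{u_n}).
\]
A term is \emph{concrete} if its symbols lie in $\FP\cup\D\cup\OP$. For
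a concrete ground term $t$, we obtain $\eval(t)$ by replacing each
maximal interpreted subterm with its value in $\D$.

\begin{definition}[Order on configurations]\label{def:order}
We write $s\sq t$ if either
\begin{itemize}
\item $s$ and $t$ are interpreted and $\val{s}\sq\val{t}$, or
\item neither is interpreted, $s=f(s_1,\dots,s_n)$,
  $t=f(t_1,\dots,t_n)$ and $s_i\sq t_i$ for all $i$. Here $n\geq0$, and
  $f$ may be a state.
\end{itemize}
\end{definition}

This is a preorder. It is preserved by contexts because the $f^\#$ are
monotone. By (\ref{eq:sound}), computing one concrete operation moves a
term down in this preorder, so $\eval(t)\sq t$.

\subsection{The Lattice Tree Automata Model}

\begin{definition}[LTA, recognized language]\label{def:lta}
An LTA $\A=\langle\F,\Q,\Q_f,\Delta\rangle$ has states $\Q$, final
states $\Q_f\subseteq\Q$, and transitions $\Delta$ of three kinds:
$\lambda\to q$ with $\lambda\in\Lambda$; $f(q_1,\dots,q_n)\to q$ with
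$f$ passive or an operation; and $\varepsilon$-transitions $p\to q$.
The relation $\to_\A$ is rewriting by $\Delta$, where $\lambda\to q$
applies to any interpreted subterm $u$ with $\val{u}\sq\lambda$. The
language $\Lang(\A)$ consists of the ground terms $t$ such that
$t\sq t'\to^*_\A q_f$ for some $t'$ and some $q_f\in\Q_f$.
\end{definition}

Write $w\Rightarrow q$ if $\Delta$ contains a transition $w\to p$ and a
possibly empty path of $\varepsilon$-transitions from $p$ to $q$. A
\emph{label} of $q$ is an element $\lambda\in\Lambda$ with
$\lambda\Rightarrow q$. According to the step that consumes its root, a
configuration $t$ other than a state satisfies $t\to^*_\A q$ exactly
when one of the following holds:
\begin{description}
\item[(L)] $t$ is interpreted and $\val{t}$ is below a label of $q$;
\item[(G)] $t=f(t_1,\dots,t_n)$, and there are states $q_i$ with
  $t_i\to^*_\A q_i$ and $f(q_1,\dots,q_n)\Rightarrow q$.
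\end{description}

\begin{remark}\label{rem:lta}
We have corrected two slips. First, Definition~2 of \cite{GLLM12}
compares arguments only under passive symbols. Taken literally, it
excludes from every language the term $2*\mathit{fact}(1)$, which the
factorial system of that paper produces, and it does not cover the
configurations that the algorithm compares. Second, Definition~3 of
\cite{GLLM12} does not list the steps by $f(q_1,\dots,q_n)\to q$ and
$p\to q$, although the examples and the algorithm use them.

In \cite{GLLM12}, values are also identified with atoms of $\Lambda$,
and languages are restricted to terms whose lattice constants are
atoms. Rewriting produces only concrete terms, so
Theorem~\ref{th:main} implies the same inclusion for these restricted
languages.
\end{remark}

\section{The Completion Algorithm for LTA}

\begin{definition}[Conditional rewriting]\label{def:trs}
A conditional term rewriting system (TRS) $\R$ is a set of rules
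$l\to r\Leftarrow c$. Here $l$ is a non-variable term over $\FP$, $r$
is a concrete term, $c$ is a conjunction of predicates on $\D$ applied
to terms over $\D\cup\OP$, and $\var(r)\cup\var(c)\subseteq\var(l)$.
The TRS is \emph{left-linear} if each $l$ is linear. On concrete ground
terms,
\[ C[l\mu]\to_\R\eval(C[r\mu]) \]
whenever $x\mu$ is interpreted for each $x\in\var(c)$ and the values
$\eval(x\mu)$ satisfy $c$.
\end{definition}

We write $\R(L)$ for the set of terms reachable from $L$ in one step,
and $\R^*(L)$ for those reachable in any number of steps.

\subsection{Computation of One Completion Step}

A completion step matches left-hand sides, solves conditions and
normalizes right-hand sides. For a linear term over $\FP$, matching
computes $\Match(x,q)=\{\{x\mapsto q\}\}$ and
\begin{multline*}
\Match(f(l_1,\dots,l_n),q)=\\
\{\sigma_1\cup\dots\cup\sigma_n \mid
f(q_1,\dots,q_n)\Rightarrow q,\ \sigma_i\in\Match(l_i,q_i)\}.
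\end{multline*}
By linearity, the $\sigma_i$ have disjoint domains.

The solver receives $c$, a substitution $\sigma\in\Match(l,q)$, and a
label $\lambda_x$ of $x\sigma$ for each $x\in\var(c)$. It may return a
substitution $\sigma'$, which maps $\var(c)$ into $\Lambda$ and agrees
with $\sigma$ elsewhere. The solver is a parameter of the algorithm,
specified by \cite[Property~1]{GLLM12}. We need that specification only
for concrete solutions.

\begin{property}[Soundness of the solver]\label{prop:solve}
If values $d_x\in\D$, for $x\in\var(c)$, satisfy $c$ and
$\alpha(d_x)\sq\lambda_x$, then the solver returns a $\sigma'$ with
$\alpha(d_x)\sq x\sigma'$ for all $x\in\var(c)$.
\end{property}

Normalization splits $w\to q$ into transitions. The set $\Norm(w\to q)$
is $\{w\to q\}$ if $w$ is a state or lies in $\Lambda$, and
$\{\alpha(w)\to q\}$ if $w\in\D$. For $w=f(w_1,\dots,w_n)$ it is
$\{f(q_1,\dots,q_n)\to q\}\cup\bigcup_i\Norm(w_i\to q_i)$, where each
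$q_i$ is a new or a reused state. However the $q_i$ are chosen, these
transitions reduce $w$ to $q$.

\begin{definition}[One step completed automaton]\label{def:step}
The LTA $\comp(\A)$ is obtained from $\A$ as follows. Call the solver
for every rule $l\to r\Leftarrow c$, state $q$, substitution
$\sigma\in\Match(l,q)$ and choice of labels in $\A$. An answer
$\sigma'$ is \emph{redundant} if $r\sigma'\sq r\sigma''\to^*_\A q$ for
some $\sigma''$. For every other answer, add
$\Norm(r\sigma'\to q')\cup\{q'\to q\}$, with $q'$ a new state.
\end{definition}

\begin{remark}\label{rem:solve}
As in Property~1 of \cite{GLLM12}, labels are chosen for the variables
of $c$ only. The third slip is that the union displayed after that
property is indexed by all the variables. Taken literally, it would
never apply the rule $f(x)\to g(x)$ to the transitions $a\to p$,
$f(p)\to q$. One may also let the solver, and the evaluation below,
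range over all $\lambda$ with $\lambda\to^*_\A q$. These include the
labels of $q$, and our proofs apply unchanged.
\end{remark}

\subsection{Equational Abstraction}

A set $E$ of equations, possibly conditional, selects pairs of states
to be merged. Merging $q_2$ into $q_1$ replaces $q_2$ by $q_1$
everywhere, including in $\Q_f$. We write $\A\leadsto^!_E\A'$ when
$\A'$ results from the merges selected by $E$. How they are selected
plays no part in the proof.

\subsection{Evaluation and Correctness}\label{sec:correct}

\begin{definition}[Evaluation]\label{def:eval}
The automaton $\eval(\A)$ is computed by the following iteration. Given
a transition $f(q_1,\dots,q_n)\to q$ with $f$ an operation, and labels
$\lambda_i$ of the $q_i$, add $f^\#(\lambda_1,\dots,\lambda_n)\to q$,
unless there already is a transition $\lambda\to q$ with
$f^\#(\lambda_1,\dots,\lambda_n)\sq\lambda$. Along the way, widening
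may replace some transitions $\lambda\to q$ by one transition
$\lambda'\to q$, with $\lambda'$ above all of these $\lambda$. The
iteration ends when nothing can be added.
\end{definition}

By the stopping condition, $\eval(\A)$ is \emph{evaluated} in the
following sense: if $f$ is an operation,
$f(q_1,\dots,q_n)\Rightarrow q$ and each $\lambda_i$ is a label of
$q_i$, then $f^\#(\lambda_1,\dots,\lambda_n)$ is below a label of $q$.

\begin{definition}[Completion]\label{def:completion}
Put $\ap{0}=\A$ and $\ap{n+1}=\eval(\A')$, where
$\comp(\eval(\ap{n}))\leadsto^!_E\A'$. Completion \emph{terminates on}
$\ap{*}$ if $\ap{*}=\ap{k}=\ap{k+1}$ for some $k$.
\end{definition}

We now come to the proof.

\begin{lemma}\label{lem:down}
In an evaluated LTA, let $t,t'$ be configurations with
$t\sq t'\to^*q$. Then $t\to^*q$. If $t$ is interpreted, then $\val{t}$
is below a label of $q$.
\end{lemma}

\begin{proof}
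We use induction on $t'$. If $t'$ is a state, then $t=t'$. If $t'$
satisfies (L), so does $t$. Otherwise $t'=f(t'_1,\dots,t'_n)$ with
$t'_i\to^*q_i$ and $f(q_1,\dots,q_n)\Rightarrow q$.

If $t'$ is not interpreted, neither is $t$, and $t=f(t_1,\dots,t_n)$
with $t_i\sq t'_i$. By induction $t_i\to^*q_i$, so $t\to^*q$.

If $t'$ is interpreted, the induction hypothesis for $t'_i\sq t'_i$
gives labels $\lambda_i$ of $q_i$ above $\val{t'_i}$. Then
$\val{t}\sq\val{t'}\sq f^\#(\lambda_1,\dots,\lambda_n)$, which is below
a label of $q$ because the LTA is evaluated. So $t$ satisfies (L).
\qed
\end{proof}

\begin{lemma}\label{lem:step}
If $\B$ is evaluated, $\R$ is left-linear and the solver is sound, then
$\R(\Lang(\B))\subseteq\Lang(\comp(\B))$.
\end{lemma}

\begin{proof}
Let $s=C[l\mu]\in\Lang(\B)$ rewrite to $t=\eval(C[r\mu])$ by the rule
$l\to r\Leftarrow c$. By Lemma~\ref{lem:down}, $s\to^*_\B q_f$ for a
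final state $q_f$. Only (G) applies to a term containing a passive
symbol. We can therefore unfold (G) from the root of $s$ down to the
variables of $l$, which gives a state $q$ and a
$\sigma\in\Match(l,q)$ such that
\[
C[q]\to^*_\B q_f \qquad\text{and}\qquad
x\mu\to^*_\B x\sigma\quad\text{for all }x\in\var(l).
\]

The values $d_x=\eval(x\mu)$, for $x\in\var(c)$, satisfy $c$. Since
$d_x\sq x\mu\to^*_\B x\sigma$, Lemma~\ref{lem:down} puts $\alpha(d_x)$
below a label of $x\sigma$. On these labels the solver returns a
$\sigma'$ with $d_x\sq x\sigma'$. We have $r\sigma'\to^*q$ in
$\comp(\B)$, by Lemma~\ref{lem:down} in $\B$ if $\sigma'$ is redundant,
and by construction otherwise.

Let $\theta$ agree with $\sigma'$ on $\var(c)$ and with $\mu$
elsewhere. Replacing $x\mu$ by $d_x$ for $x\in\var(c)$ turns $C[r\mu]$
into a term $u$ with $t=\eval(u)$. Hence, in $\comp(\B)$,
\[
t\ \sq\ u\ \sq\ C[r\theta]\ \to^*\ C[r\sigma']\ \to^*\ C[q]\ \to^*\ q_f,
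\]
so $t\in\Lang(\comp(\B))$.
\qed
\end{proof}

\begin{theorem}[Completeness]\label{th:main}
Let $\R$ be a left-linear conditional TRS, $\A$ an LTA and $E$ any set
of equations, and let the solver satisfy Property~\ref{prop:solve}. If
completion terminates on $\ap{*}$, then
\[ \Lang(\ap{*})\supseteq\R^*(\Lang(\A)). \]
\end{theorem}

\begin{proof}
The algorithm only adds transitions, enlarges labels and merges states.
Each of these turns an accepting run into an accepting run on the same
term, so the language never shrinks. Lemma~\ref{lem:step}, applied to
$\B=\eval(\ap{n})$, thus gives
\begin{equation}\label{eq:round}
\Lang(\ap{n})\cup\R(\Lang(\ap{n}))\subseteq\Lang(\ap{n+1}).
\end{equation}
So the language of $\ap{*}=\ap{k}=\ap{k+1}$ contains $\Lang(\A)$ and is
closed under $\to_\R$.
\qed
\end{proof}

\begin{remark}
Inclusion (\ref{eq:round}) holds for every round that is computed,
whether or not a fixpoint is reached. Under the remaining hypotheses of
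the theorem, $\ap{n}$ therefore accepts all terms reachable in at most
$n$ steps, and it is safe to stop as soon as
$\Lang(\ap{n+1})\subseteq\Lang(\ap{n})$.
\end{remark}

\section{A running example}\label{sec:example}

Take the intervals over $\D=\mathbb{Z}$ with an exact solver,
$E=\emptyset$, and the single rule $f(x)\to g(x)\Leftarrow x\geq2$. Let
$\A$ have the final state $q$ and the transitions
\[ [0,1]\to p_1,\qquad p_1+p_1\to p_2,\qquad f(p_2)\to q. \]

\noindent\textbf{Before evaluation.}
The term $f(2)$ is in $\Lang(\A)$, since
$f(2)\sq f([0,1]+[0,1])\to^*q$. It has no run of its own, because $p_2$
has no label. For the same reason the solver is never called, so
$\comp(\A)=\A$ misses $g(2)$. Both lemmas thus fail without evaluation.

\medskip
\noindent\textbf{Evaluation and completion.}
Evaluation adds $[0,2]\to p_2$, and now $f(2)\to^*q$. Matching gives
$\sigma=\{x\mapsto p_2\}$, and the solver restricts the label $[0,2]$
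to $\sigma'=\{x\mapsto[2,2]\}$. Normalizing with new states adds
\[ [2,2]\to p_3,\qquad g(p_3)\to q',\qquad q'\to q. \]
The chain of Lemma~\ref{lem:step} becomes $g(2)\sq g([2,2])\to^*q$.

\medskip
\noindent\textbf{The fixpoint.}
Completion leaves the automaton with these seven transitions unchanged.
The proof in \cite{GLLM12} infers $r\sigma\to^*q$ at a fixpoint from
$l\sigma\to^*q$, given a $\mu$ that satisfies the condition and has
$x\mu\to^*x\sigma$ for all $x$. Here these premises hold with
$\mu=\{x\mapsto2\}$, yet $r\sigma=g(p_2)$ does not reduce to $q$. This
is why Lemma~\ref{lem:step} goes through $r\sigma'$.

\section{Conclusion}

For left-linear rules, sound monotone abstract operations and a sound
solver, the correctness of LTA completion comes down to one property of
evaluated automata, Lemma~\ref{lem:down}. Equations and widening enter
the proof only through the fact that they lose no term. Any other
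acceleration with this property can replace them, provided that each
completion step starts from an evaluated automaton.

\end{document}
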